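# A Short Rate of Convergence Proof for the Multiplier-Free Reduced Hessian Method

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the rate of convergence theorem for the multiplier-free reduced Hessian method of Biegler (1995). The iterates are assumed to converge to a regular point satisfying the second order sufficient conditions. Near that point the second derivatives and the null space basis are Lipschitz continuous, and the basis matrix and its inverse are bounded. The rate is then R-linear, and it is 1-step Q-superlinear if unit steps are eventually taken. The earlier proof counts good iterates and derives a preliminary rate before it can bound the BFGS matrices. We need neither step, because near the solution the usual BFGS potential can increase only at iterations that contract the error in the merit function.

## 1. Introduction.

This paper concerns the equality constrained problem

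$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$. Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. A reduced Hessian method uses a nonsingular matrix $[Y(x)\ Z(x)]$, in which the $n-m$ columns of $Z$ satisfy $A^TZ=0$, and the reduced gradient $r(x)=Z(x)^Tg(x)$. With a subscript $k$ denoting evaluation at $x_k$, the iteration is $x_{k+1}=x_k+\alpha_kd_k$, where

$$d_k=v_k+Z_kp_Z,\qquad v_k=Y_kp_Y,\qquad p_Y=-(A_k^TY_k)^{-1}c_k, \tag{1.2}$$

$$B_kp_Z=-(r_k+\zeta_kw_k). \tag{1.3}$$

Here $B_k$ is a BFGS approximation to $Z^T\nabla^2_{xx}L\,Z$, the vector $w_k$ estimates the cross term $Z^T\nabla^2_{xx}L\,v_k$, and $\zeta_k$ is a damping factor.

If the cross term is dropped, convergence may be only 2-step superlinear (Byrd (1985), Yuan (1985)). Biegler, Nocedal and Schmid (1995) recovered the 1-step rate by estimating this term, and Biegler (1995) removed the Lagrange multipliers from their method. The main result of the latter report, its Theorems 3.8–3.10, applies when the iterates converge to a point satisfying the regularity and second order conditions listed in §3. It states that $B_k$ and $B_k^{-1}$ are bounded, that the rate is R-linear, and that the rate is 1-step Q-superlinear if $\alpha_k=1$ for large $k$. We prove all three statements. The report's separate results on whether the iterates converge are neither used nor reproved.

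The difficulty is a circular dependence. To bound the matrices one wants summable errors, and to sum the errors one wants bounded matrices. The earlier proof, the only one we know, breaks the circle in stages:

1. A theorem of Byrd and Nocedal (1989), based on a trace–determinant potential $\psi$, shows that a fixed fraction of the updates occur at good iterates.
2. This gives a preliminary rate in terms of the number of updates, which makes the errors summable over all updates.
3. The potential is analyzed a second time, separately for each of two ways of computing $w_k$.

That proof also draws on an error bound of Xie (1991) and an augmented Lagrangian lemma of Byrd and Nocedal (1991). It refers the superlinear step to Biegler, Nocedal and Schmid (1995).

Our observation is that the errors need not be summed over all updates. The change in the potential has the form

$$\psi(B_{k+1})-\psi(B_k)=a_k-b_k,$$

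where $a_k\to0$ measures the error in the secant pair and $b_k\ge0$ measures the error of $B_k$ along the step. If $b_k>1$, the term $-b_k$ absorbs $a_k$. If $b_k\le1$, the step reduces the merit function error by a fixed factor, so the $a_k$ are summable over these steps however rarely they occur. Thus $\psi(B_k)$ is bounded, and the first two stages disappear. A single estimate of the secant error then replaces the two analyses in the third stage. One linearization of $(r,c)$ supplies the error bound, the merit function bounds and the superlinear step.

The other ingredients are known. Traces and determinants were used for BFGS by Powell (1976), and $\psi$ is due to Byrd and Nocedal (1989). The splitting (3.11) below also appears in Kumada, Marumo and Takeda (2026). They offset the growth of a matrix potential by the decrease of the objective, in a method whose gradient safeguard forces contraction at every step. Jin, Jiang and Mokhtari (2024) obtain explicit rates for unconstrained BFGS, again by proving a linear rate first, and Jin and Yu (2026) extend these rates to linear constraints. Our treatment of Broyden's update follows Broyden, Dennis and Moré (1973); see Li and Fukushima (2000) for the use of squared errors. The descent estimate and the handling of the cross term follow Biegler, Nocedal and Schmid (1995) and Biegler (1995). The last step is a direct form of the criteria of Dennis and Moré (1974) and Boggs, Tolle and Wang (1982).

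Section 2 describes the algorithm, and Section 3 contains the whole proof. Apart from Taylor's theorem and linear algebra, we use only the two textbook facts about BFGS stated in §2.2.

Norms are Euclidean unless marked otherwise, and $\|y\|_{G^{-1}}^2=y^TG^{-1}y$. The dependence of $p_Y$ and $p_Z$ on $k$ is suppressed. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. For a solution $x_*$ we set

$$e_k=x_k-x_*,\qquad \sigma_k=\max\{\|e_k\|,\|e_{k+1}\|\}.$$

## 2. Description of the Algorithm

The method below is Algorithm I of Biegler (1995). It uses constants $\Gamma,\gamma_{\rm fd},\rho>0$ and a positive sequence $\{\gamma_k\}$. The report takes this sequence to be summable, but we need only $\sum\gamma_k^2<\infty$.

### 2.1. The Correction Terms.

Each iteration uses a correction $w_k$ in (1.3) and a correction $\bar w_k$ in the BFGS update. The *finite difference* corrections are

$$w_k=r(x_k+v_k)-r_k,\qquad \bar w_k=\alpha_kw_k. \tag{2.1}$$

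The *Broyden* corrections use the matrices

$$S_{k+1}=S_k+\frac{(r_{k+1}-r_k-S_k\bar s_k)\bar s_k^T}{\bar s_k^T\bar s_k},\qquad \bar s_k=x_{k+1}-x_k. \tag{2.2}$$

They are $w_k=S_kv_k$ and $\bar w_k=\alpha_kS_{k+1}v_k$, each shortened if necessary so that

$$\|w_k\|\le\Gamma\|p_Y\|^{1/2},\qquad \|\bar w_k\|\le\alpha_k\|p_Y\|/\gamma_k. \tag{2.3}$$

### 2.2. The BFGS Update.

The type of correction and the decision to update depend on two tests:

$$\|p_Y\|\le\gamma_k^2\|p_Z\|, \tag{2.4}$$

$$\|p_Y\|\le\gamma_{\rm fd}\|p_Z\|/\kappa_k^{1/2}. \tag{2.5}$$

Here $\kappa_k>0$ is an error estimate, of which we require only that $\kappa_k\to0$ and $\|e_k\|=O(\kappa_k)$. This covers the practical choice $\|r_k\|+\|c_k\|$, by Lemma 3.1, as well as $\sigma_k$. The update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=\alpha_kp_Z,\quad y_k=r_{k+1}-r_k-\bar w_k. \tag{2.6}$$

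If $B_k$ is symmetric positive definite and $y_k^Ts_k>0$, then $B_{k+1}$ is symmetric positive definite and

$$\det B_{k+1}=\frac{y_k^Ts_k}{s_k^TB_ks_k}\det B_k; \tag{2.7}$$

see Nocedal and Wright (2006), Chapter 6.

### 2.3. Choosing $\zeta_k$ and $\mu_k$.

The factor $\zeta_k$ is the largest $\zeta\in(0,1]$ such that

$$\zeta\left[2\cos\theta_k\,|r_k^Tw_k|+w_k^TB_k^{-1}r_k+\zeta\,w_k^TB_k^{-1}w_k\right]\le\rho\|c_k\|_1. \tag{2.8}$$

The angle $\theta_k$ is that between $p_Z$ and $B_kp_Z$, but any number in $[0,1]$ could replace $\cos\theta_k$ in what follows. By (1.3) and (2.8), $-\zeta_kw_k^Tp_Z\le\rho\|c_k\|_1$.

The merit function is $\phi_\mu(x)=f(x)+\mu\|c(x)\|_1$. The line search from $x_k$ uses the weight $\mu_k=\mu_{k-1}$ if this value satisfies

$$\mu_k\|c_k\|_1\ge|g_k^Tv_k|+2\rho\|c_k\|_1, \tag{2.9}$$

and $\mu_k=|g_k^Tv_k|/\|c_k\|_1+3\rho$ otherwise. Thus (2.9) always holds. The directional derivative of $\phi_{\mu_k}$ along $d_k$ is $D_k=g_k^Td_k-\mu_k\|c_k\|_1$, and

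$$D_k\le r_k^Tp_Z-2\rho\|c_k\|_1\le-p_Z^TB_kp_Z-\rho\|c_k\|_1. \tag{2.10}$$

### 2.4. The Algorithm

**Algorithm I.** Fix $\eta\in(0,1/2)$ and $0<\tau<\tau'<1$. Start from a point $x_1$, a positive weight, any matrix $S_1$ and any symmetric positive definite $B_1$. For $k=1,2,\dots$:

1. Compute $p_Y$, $v_k$, the Broyden correction $w_k$, and then $\zeta_k$ and $p_Z$.
2. If (2.5) holds and (2.4) fails, replace $w_k$ by the finite difference correction and recompute $\zeta_k$ and $p_Z$.
3. Form $d_k$ and $\mu_k$. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$ until
$$\phi_{\mu_k}(x_k+\alpha d_k)\le\phi_{\mu_k}(x_k)+\eta\alpha D_k. \tag{2.11}$$
Call the accepted value $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Compute $S_{k+1}$, and the correction $\bar w_k$ of the same type as $w_k$.
5. If the current $p_Z$ satisfies (2.5) and $y_k^Ts_k>0$, apply (2.6). Otherwise set $B_{k+1}=B_k$.

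We suppose that the algorithm does not stop at a stationary point, so that $d_k\neq0$ for all $k$. The set of iterations at which (2.6) is applied is denoted by $U$.

## 3. Convergence Results

Throughout this section the iterates converge to a point $x_*$ with the following properties, and all estimates refer to large $k$.

**Assumptions 3.1**

1. Near $x_*$, the functions $f$ and $c$ have Lipschitz continuous second derivatives.
2. $c(x_*)=0$, the matrix $A_*=A(x_*)$ has full column rank, and $\nabla_xL(x_*,\lambda_*)=0$ for some $\lambda_*$.
3. $G=Z_*^TW_*Z_*$ is positive definite, where $Z_*=Z(x_*)$ and $W_*=\nabla^2_{xx}L(x_*,\lambda_*)$.
4. Near $x_*$, the matrices $Y(A^TY)^{-1}$, $[Y\ Z]$ and $[Y\ Z]^{-1}$ are bounded.
5. Near $x_*$, the basis $Z$ is Lipschitz continuous.

These are Assumptions 3.2 of Biegler (1995), with two differences. We do not need its condition on multiplier estimates. We also list the boundedness of $Y$, which that report omits from its list but uses in its §2.2 and Lemma 3.7.

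From (1.2), the identity $c_k=-A_k^Tv_k$ and condition 4,

$$\|v_k\|\asymp\|p_Y\|\asymp\|c_k\|=O(\|e_k\|),\qquad \|d_k\|\asymp\|p_Y\|+\|p_Z\|. \tag{3.1}$$

### 3.1. Local Estimates.

Let $J=Z_*^TW_*$. Although $r$ need not be differentiable near $x_*$, the matrix $J$ can serve as its Jacobian.

**Lemma 3.1** *For $x$ and $z$ near $x_*$,*

$$r(z)-r(x)=J(z-x)+O\big(\max\{\|x-x_*\|,\|z-x_*\|\}\,\|z-x\|\big). \tag{3.2}$$

*Moreover,*

$$\|e_k\|\asymp\|r_k\|+\|c_k\|,\qquad e_k=Z_*G^{-1}r_k+O(\|c_k\|+\|e_k\|^2). \tag{3.3}$$

**Proof.** Put $\ell(x)=\nabla_xL(x,\lambda_*)$. Since $Z^TA=0$ we have $r=Z^T\ell$, so

$$r(z)-r(x)=(Z(z)-Z(x))^T\ell(z)+Z(x)^T(\ell(z)-\ell(x)).$$

This gives (3.2), because $\ell(x_*)=0$, $\ell'(x_*)=W_*$, and $Z$ and $\ell'$ are Lipschitz continuous.

Define $Kd=(Jd,\,A_*^Td)$. The null space of $A_*^T$ is the range of $Z_*$, and $KZ_*u=(Gu,0)$, so $K$ is nonsingular. By (3.2) and Taylor's theorem for $c$,

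$$Ke_k=(r_k,c_k)+O(\|e_k\|^2).$$

Both parts of (3.3) follow on applying $K^{-1}$, since $K^{-1}(r_k,0)=Z_*G^{-1}r_k$. □

As $JZ_k=G+O(\|e_k\|)$, we obtain from (3.2)

$$r_{k+1}-r_k=\alpha_k\big[Gp_Z+Jv_k+O(\sigma_k\|d_k\|)\big]. \tag{3.4}$$

For the finite difference correction, (3.2) gives

$$w_k=Jv_k+O(\|e_k\|\,\|v_k\|). \tag{3.5}$$

**Lemma 3.2** *For large $k$, we have $k\in U$ if and only if the final $p_Z$ satisfies (2.5). In that case*

$$\|y_k-Gs_k\|=O(\sigma_k^{1/2}+\gamma_k)\,\|s_k\|. \tag{3.6}$$

**Proof.** Suppose that (2.5) holds. Then $p_Z\ne0$, and by (3.1),

$$\|e_k\|^{1/2}\|v_k\|=O(\|p_Z\|),\qquad \|v_k\|=O(\|e_k\|).$$

Also $\sigma_k\le\|e_k\|+\|d_k\|=O(\|e_k\|+\|p_Z\|)$. Together these give $\sigma_k\|v_k\|=O(\sigma_k^{1/2}\|p_Z\|)$, so (3.4) yields

$$y_k-Gs_k=(\alpha_kJv_k-\bar w_k)+O(\sigma_k^{1/2}\|s_k\|).$$

With finite differences, the term in parentheses is $O(\alpha_k\sigma_k\|v_k\|)=O(\sigma_k^{1/2}\|s_k\|)$ by (3.5). With Broyden corrections, Step 2 was not invoked, so (2.4) holds. By (2.3) the term is then $O(\alpha_k\|p_Y\|/\gamma_k)=O(\gamma_k\|s_k\|)$.

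This proves (3.6), which implies $y_k^Ts_k>0$ for large $k$. Hence $k\in U$. The converse is part of Step 5. □

### 3.2. Decrease of the Merit Function.

Since $|g_k^Tv_k|=O(\|c_k\|_1)$, the weights $\mu_k$ are bounded. Each change raises the weight by at least $\rho$, so $\mu_k$ eventually equals a constant $\mu$. Define

$$\Delta_k=\phi_\mu(x_k)-f(x_*).$$

By (2.10) and (2.11), this sequence is eventually nonincreasing.

**Lemma 3.3** *For large $k$, $\Delta_k>0$ and $\sigma_k=O(\Delta_k^{1/2})$. For every $M>0$ there is a $\nu\in(0,1)$ such that $\Delta_{k+1}\le\nu\Delta_k$ at all large $k$ for which*

$$\|p_Z\|^2+\|B_kp_Z\|^2\le M\,p_Z^TB_kp_Z. \tag{3.7}$$

**Proof.** Let $h_k=\|r_k\|^2+\|c_k\|_1>0$. By (3.3), $\|e_k\|^2=O(h_k)$, $h_k=O(\|e_k\|)$ and $e_k=Z_*G^{-1}r_k+O(h_k)$. Therefore

$$L(x_k,\lambda_*)-f(x_*)=\tfrac12e_k^TW_*e_k+O(\|e_k\|^3)=\tfrac12r_k^TG^{-1}r_k+o(h_k).$$

Also $g_k^Tv_k=\lambda_*^Tc_k+\nabla_xL(x_k,\lambda_*)^Tv_k=\lambda_*^Tc_k+o(h_k)$. Hence

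$$\Delta_k=\tfrac12r_k^TG^{-1}r_k+\big(\mu\|c_k\|_1-g_k^Tv_k\big)+o(h_k).$$

By (2.9), the term in parentheses lies between $2\rho\|c_k\|_1$ and $2\mu\|c_k\|_1$. Thus $\Delta_k\asymp h_k$. Since $\Delta_{k+1}\le\Delta_k$, the first assertion follows.

Now consider only those $k$ that satisfy (3.7); constants may depend on $M$. Both types of correction have $\|w_k\|^2=O(\|c_k\|)$, by (2.3) and (3.5). So (1.3), (3.1), (3.7) and (2.10) give

$$h_k+\|d_k\|^2=O\big(\|p_Z\|^2+\|B_kp_Z\|^2+\|c_k\|_1\big)=O(|D_k|). \tag{3.8}$$

Condition (3.7) also implies $\|p_Z\|\le M\|r_k+\zeta_kw_k\|\to0$. All trial points are therefore near $x_*$. Using $A_k^Td_k=-c_k$, Taylor's theorem and (3.8), we find for $0\le\alpha\le1$ that

$$\phi_\mu(x_k+\alpha d_k)\le\phi_\mu(x_k)+\alpha D_k+O(\alpha^2|D_k|).$$

Hence (2.11) holds for all $\alpha$ below a fixed $\bar\alpha\in(0,1]$, and $\alpha_k\ge\tau\bar\alpha$. It follows that $\Delta_k-\Delta_{k+1}\ge\eta\tau\bar\alpha|D_k|$. Since $\Delta_k=O(|D_k|)$ by (3.8), the proof is complete. □

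### 3.3. R-Linear Convergence.

For positive definite $B$, and for vectors with $y^Ts>0$, define

$$\psi(B)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B),\qquad \delta(s,y)=\frac{\|y\|_{G^{-1}}^2}{y^Ts}-1-\ln\frac{y^Ts}{s^TGs}. \tag{3.9}$$

We have $\psi(B)=\sum(t_i-\ln t_i)$, where the $t_i>0$ are the eigenvalues of $G^{-1}B$. So $\psi\ge0$, and an upper bound on $\psi(B)$ bounds both $B$ and $B^{-1}$.

Taking the trace in (2.6) and using (2.7), we get for $k\in U$

$$\psi(B_{k+1})-\psi(B_k)=a_k-b_k,\qquad a_k=\delta(s_k,y_k),\quad b_k=\delta(s_k,B_ks_k). \tag{3.10}$$

With $q=y^Ts/s^TGs$, expanding the squares and using $-\ln q\le1/q-1$ shows that

$$0\le(q-1-\ln q)+\frac{\|y-qGs\|_{G^{-1}}^2}{y^Ts}=\delta(s,y)\le\frac{\|y-Gs\|_{G^{-1}}^2}{y^Ts}. \tag{3.11}$$

**Theorem 3.4** *Let the iterates of Algorithm I converge to a point satisfying Assumptions 3.1. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

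$$(B_k-G)p_Z=o(\|d_k\|). \tag{3.12}$$

**Proof.** By (3.6) and (3.11), $a_k=O(\sigma_k+\gamma_k^2)$ for $k\in U$. Let

$$V=\{k\in U:\ b_k\le1\},\qquad q_k=\frac{s_k^TB_ks_k}{s_k^TGs_k}.$$

For $k\in V$, (3.11) gives $q_k-1-\ln q_k\le1$, so $1/8\le q_k\le4$. By (3.9), $\|B_ks_k\|_{G^{-1}}^2/s_k^TB_ks_k\le2+\ln4$. Thus (3.7) holds on $V$ with a single constant $M$.

By Lemma 3.3, $\Delta_k$ eventually contracts by a fixed factor at each element of $V$ and does not increase in between. Consequently

$$\sum_{k\in V}\sigma_k<\infty, \tag{3.13}$$

and so $\sum_{k\in V}a_k<\infty$. For large $k\in U\setminus V$ we have instead $a_k\le1/2\le b_k/2$. Summing (3.10), and recalling that $B_{k+1}=B_k$ for $k\notin U$, we obtain a constant $C$ such that

$$\psi(B_{k+1})+\frac12\sum_{j\in U,\ j\le k}b_j\le C\qquad\text{for all }k.$$

This bounds $B_k$ and $B_k^{-1}$, and shows that $b_k\to0$ along $U$. By (3.11), $q_k\to1$ and $B_ks_k-q_kGs_k=o(\|s_k\|)$ along $U$, which gives (3.12) there.

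For large $k\notin U$, test (2.5) fails by Lemma 3.2. Then $\|p_Z\|<\kappa_k^{1/2}\|p_Y\|/\gamma_{\rm fd}=o(\|d_k\|)$, and (3.12) follows from the boundedness of $B_k$. □

**Theorem 3.5** *Under the hypotheses of Theorem 3.4, the convergence is R-linear.*

**Proof.** By Theorem 3.4, condition (3.7) holds for all $k$ with a single $M$. Lemma 3.3 gives $\Delta_k=O(\nu^k)$, and hence $\|e_k\|=O(\nu^{k/2})$. □

### 3.4. Superlinear Convergence

It remains to show that $\zeta_kw_k$ approximates the cross term $Jv_k$. For this we use the counterpart of (3.10) for Broyden's update.

**Theorem 3.6** *Let the iterates of Algorithm I converge to a point satisfying Assumptions 3.1, and let $\alpha_k=1$ for all large $k$. Then the convergence is 1-step Q-superlinear.*

**Proof.** Set $E_k=S_k-J$, $u_k=d_k/\|d_k\|$ and $\xi_k=(r_{k+1}-r_k-J\bar s_k)/\|\bar s_k\|$. Formula (2.2) reads

$$E_{k+1}=E_k(I-u_ku_k^T)+\xi_ku_k^T.$$

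The two terms on the right are orthogonal in the Frobenius inner product, so

$$\|E_{k+1}\|_F^2-\|E_k\|_F^2=\|\xi_k\|^2-\|E_ku_k\|^2.$$

By (3.2), $\|\xi_k\|=O(\sigma_k)$, which is square summable by Theorem 3.5. Summing the identity shows that $E_k$ is bounded and that $E_kd_k=o(\|d_k\|)$.

In particular $S_kv_k=O(\|p_Y\|)$, so the safeguard (2.3) on $w_k$ is eventually inactive. Both types of correction therefore satisfy $w_k=O(\|c_k\|)$. Since $B_k^{-1}$ is bounded and $r_k\to0$, inequality (2.8) holds with $\zeta=1$ for large $k$. Thus $\zeta_k=1$.

We claim that

$$w_k-Jv_k=o(\|d_k\|). \tag{3.14}$$

For finite differences this follows from (3.5). For a Broyden correction the left side is $E_kv_k$, and by Step 2 either (2.4) holds or (2.5) fails. In the first case $v_k=o(\|d_k\|)$. In the second, $p_Z=o(\|d_k\|)$ and $E_kv_k=E_kd_k-E_kZ_kp_Z$. Either way (3.14) holds.

Combining (3.4) and (1.3), with $\alpha_k=\zeta_k=1$, and then using (3.12) and (3.14), we obtain

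$$r_{k+1}=(G-B_k)p_Z+(Jv_k-w_k)+O(\sigma_k\|d_k\|)=o(\|d_k\|).$$

Also $c_{k+1}=O(\|d_k\|^2)=o(\|d_k\|)$, because $c_k+A_k^Td_k=0$ and $d_k=e_{k+1}-e_k\to0$. By (3.3),

$$\|e_{k+1}\|=o(\|d_k\|)=o(\|e_k\|+\|e_{k+1}\|),$$

and therefore $\|e_{k+1}\|/\|e_k\|\to0$. □

The merit function entered the proof only through (3.13) and Theorem 3.5. Both are immediate if R-linear convergence is assumed, as it is in Theorem 3.10 of Biegler (1995). For that statement §3.2 can be skipped, and the line search may be replaced by any rule that gives $\alpha_k\in(0,1]$ with $\alpha_k=1$ for large $k$.

## References

[1] L. T. BIEGLER, *Convergence analysis for a multiplier-free reduced Hessian method*, Report EDRC 06-203-95, Carnegie Mellon University (1995).

[2] L. T. BIEGLER, J. NOCEDAL AND C. SCHMID, *A reduced Hessian method for large-scale constrained optimization*, SIAM J. Optim., 5 (1995), pp. 314–347.

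[3] P. T. BOGGS, J. W. TOLLE AND P. WANG, *On the local convergence of quasi-Newton methods for constrained optimization*, SIAM J. Control Optim., 20 (1982), pp. 161–171.

[4] C. G. BROYDEN, J. E. DENNIS, JR. AND J. J. MORÉ, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[5] R. H. BYRD, *An example of irregular convergence in some constrained optimization methods that use the projected Hessian*, Math. Programming, 32 (1985), pp. 232–237.

[6] R. H. BYRD AND J. NOCEDAL, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[7] R. H. BYRD AND J. NOCEDAL, *An analysis of reduced Hessian methods for constrained optimization*, Math. Programming, 49 (1991), pp. 285–323.

[8] J. E. DENNIS, JR. AND J. J. MORÉ, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

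[9] Q. JIN, R. JIANG AND A. MOKHTARI, *Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search*, arXiv:2404.16731 (2024).

[10] Q. JIN AND H. YU, *Global complexity of quasi-Newton method for linear equality constrained problem*, arXiv:2612.40203 (2026).

[11] J. KUMADA, N. MARUMO AND A. TAKEDA, *Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence*, arXiv:2612.45875 (2026).

[12] D.-H. LI AND M. FUKUSHIMA, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw., 13 (2000), pp. 181–201.

[13] J. NOCEDAL AND S. J. WRIGHT, *Numerical Optimization* (second edition), Springer, New York, 2006.

[14] M. J. D. POWELL, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in: Nonlinear Programming, SIAM-AMS Proceedings, 9 (1976), pp. 53–72.

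[15] Y. XIE, *Reduced Hessian algorithms for solving large-scale equality constrained optimization problems*, Ph.D. dissertation, University of Colorado, Boulder, 1991.

[16] Y. YUAN, *An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations*, Math. Programming, 32 (1985), pp. 224–231.
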